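\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{flushleft}
{\Large\bfseries The Capacity of Adaptive Semi-Quantitative Group Testing:\\ Heavy Hitters as a Resource}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{SUMMARY}
Semi-quantitative group testing (SQGT) rounds the cycle threshold ($Ct$) value of a pooled qPCR test to one of $Q$ scores. Such a test carries at most $\log Q$ bits. We ask how many of these bits an adaptive screening scheme can collect at low prevalence, particularly when individuals with high viral loads, called heavy hitters, mask the others. We treat three standard assay models. For two thresholds, we find the exact capacity at every proportion of heavy hitters. It equals the counting bound $\log 3$ precisely when that proportion is at most $0.5793\ldots$, a range that includes the classical test with outcomes ``none, one, several.'' For a wide range of loads, we find the exact capacity for all thresholds and load distributions, together with the threshold placement that yields the full $\log Q$ bits. For equal loads and counts that saturate at $m$, we show that the capacity is $\frac12\log m+\frac12\log\log m+O(1)$. The same formula gives the feedback sum capacity of the $m$-user binary adder channel. All of our schemes have zero error. They use heavy hitters to spread out the scores, and where there are too few, they manufacture them from individuals with low loads.

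\section*{INTRODUCTION}
Group testing (GT) screens a population by testing pools of samples~\cite{dorfman}. With binary outcomes, the adaptive problem is settled to first order. A population of $n$ individuals with small prevalence $p$ needs about $np\log(1/p)$ tests, so each test delivers the one bit that counting allows~\cite{hwang,survey}. Logarithms are to base $2$ throughout.

A qPCR test reports more than one bit, and SQGT~\cite{emad} was designed to use such information. Nambiar et al.~\cite{nambiar}, following Gabrys et al.~\cite{acdc}, applied it to pathogens whose loads span many orders of magnitude. With two $Ct$ thresholds, their simulations used $24\%$ fewer tests than Dorfman's scheme at prevalence $0.02$. They also singled out a difficulty: one heavy hitter looks like several individuals with low loads, and hides everyone else in the pool. Their work raises three questions. What is the largest saving that the thresholds permit? What do heavy hitters cost? Where should the thresholds go?

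Earlier results leave these questions open. For saturating counts~\cite{dr}, adaptive schemes and the counting bound appear in~\cite{acdc}. Cheraghchi, Gabrys and Milenkovic~\cite{cgm} come within a factor $O(\log\log Q)$ of that bound in two rounds, using nonbinary sample amounts. For widely separated loads, the usual model reports only the largest load in a pool~\cite{joly,tropical}. Paligadu, Johnson and Aldridge~\cite{pja} prove a counting bound for this model and analyze nonadaptive decoders. Exact adaptive answers are known when just two individuals are infected and the test counts them. In that case the counting bound is \emph{not} attainable, either on average~\cite{willems} or in the worst case~\cite{fhj}.

We determine the adaptive capacity exactly for the two-threshold model and for the wide-range model, and up to an additive constant for saturating counts. We know of no earlier determination of these capacities. The proofs use the connection between GT and multiple-access communication~\cite{wolf}, and build on the feedback schemes of Gaarder and Wolf~\cite{gw} and Cover and Leung~\cite{cl}. The common finding is that heavy hitters can help. A count of independent individuals with equal loads is too concentrated to use all scores evenly, and heavy hitters supply the missing spread.

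\section*{ALGORITHMS AND RESULTS}
\subsection*{Assays and Their Capacity}
Each of $n$ individuals is infected independently with probability $p$. Each infected individual independently belongs to load class $\ell\in\{1,\dots,d\}$ with probability $\pi_\ell>0$. A test takes any subset of the population and returns an error-free score. We consider three assays.
\begin{itemize}
\item \textbf{Wide range}~\cite{joly,tropical,pja}. The score is the largest class present in the pool, or $0$ if nobody in it is infected. There are $Q=d+1$ scores, and the positions of the thresholds determine $\pi$.
\item \textbf{Two thresholds with heavy hitters}~\cite{acdc,nambiar}. A proportion $\rho\in[0,1]$ of the infected have a high load, and the rest have a low load. The score is $0$ if nobody in the pool is infected, $1$ if exactly one member is infected and has a low load, and $2$ otherwise. For $\rho\in\{0,1\}$ there is only one class.
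\item \textbf{Saturating counts}~\cite{dr,cgm,nambiar}. There is one class. The score is the number of infected members, truncated at $m$.
\end{itemize}

A scheme chooses pools adaptively and must always output the set $D$ of infected individuals. Tests that are chosen together form a stage. Let $T(n,p)$ be the smallest expected number of tests. The \emph{capacity} $C$, in bits per test, is defined by
\begin{equation}\label{eq:cap}
\frac1C=\limsup_{p\to0}\,\limsup_{n\to\infty}\frac{T(n,p)}{np\log(1/p)}.
\end{equation}
We write $C^{(s)}$ when at most $s$ stages are allowed. Binary GT has $C=1$, and the counting bound is $C\le\log Q$. We use $h$ for the binary entropy function.

\subsection*{From Screening to Signaling}
All of our schemes have the same three steps. Isolating individuals and then locating them with a channel code is familiar from binary GT; see~\cite{scarlett}.
\begin{itemize}
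\item First, split the population into cells of size somewhat below $1/p$ and test each cell. Nearly every positive cell contains one infected individual, whose class is revealed by the score.
\item Second, locate these individuals with pools that draw on several cells at once.
\item Third, clear almost everyone else with a few binary pools, and test all remaining individuals separately.
\end{itemize}

In the second step, we regard a cell as a \emph{sender}. Its \emph{message} is the position of its infected member, and it emits $1$ in a test if that member is in the pool. We can implement any rule that computes a sender's bit from its message and the earlier scores: we pool exactly those positions for which the rule gives $1$. When we say that a sender knows something, we mean that it is a function of that sender's message and the earlier scores.

A \emph{code} of length $N$ consists of such rules for $N$ tests, together with a decoder that estimates all messages from the scores. It has $s$ rounds if its tests can be run in $s$ stages. Call $(R_1,\dots,R_d)$ \emph{feasible} if there is a fixed finite family of senders, each with a class and a rate $r_i>0$, such that:
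\begin{itemize}
\item the rates of the senders of class $\ell$ sum to $R_\ell$;
\item for independent uniform messages of $\lfloor Nr_i\rfloor$ bits, there are codes of length $N$ whose error probability tends to $0$ as $N\to\infty$.
\end{itemize}
Feasibility is preserved by lowering rates and, through time sharing, by convex combinations.

\begin{lem}\label{lem:reduce}
If $(R_1,\dots,R_d)$ is feasible, then $C\ge\min_\ell R_\ell/\pi_\ell$. If the codes have $s$ rounds, the same bound holds for $C^{(s+3)}$.
\end{lem}

The proof is in Supplement Section~\ref{s:reduce}.

\subsection*{A Wide Range of Loads}
Write $\psi(a,b)=(a+b)\,h\bigl(b/(a+b)\bigr)$, with $\psi(0,0)=0$.

\begin{thm}\label{thm:wide}
For the wide-range assay,
\begin{equation}\label{eq:wide}
C=C^{(4)}=\max_{q}\ \min_{1\le\ell\le d}\ \frac{\psi(q_0+\dots+q_{\ell-1},\,q_\ell)}{\pi_\ell},
\end{equation}
where $q$ ranges over probability distributions on $\{0,\dots,d\}$. This equals $\log Q$ if and only if
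\begin{equation}\label{eq:quantile}
\pi_1+\dots+\pi_\ell=\frac{(\ell+1)\log(\ell+1)}{Q\log Q}\qquad(1\le\ell\le d).
\end{equation}
\end{thm}

Equation~\eqref{eq:quantile} gives the quantiles of the load distribution at which to place the thresholds. For three scores, about $42\%$ of the infected should fall below the upper load threshold. Masking then costs nothing, because a test that hides a light individual is locating a heavy one.

The code uses one sender from each class. Take a maximizer $q$ and put $F_\ell=q_0+\dots+q_\ell$. Let the senders' bits $X_\ell$ be independent with $\P(X_\ell=1)=q_\ell/F_\ell$. With probability $F_\ell$ all heavier senders are silent, and the score $Y$ then reveals $X_\ell$. Otherwise $X_\ell$ has no effect on $Y$. Hence
\[
I(X_\ell;Y\mid X_{\ell+1},\dots,X_d)=\psi(F_{\ell-1},q_\ell).
\]
By the multiple-access coding theorem (see Methods), all smaller rates are feasible in one round. Lemma~\ref{lem:reduce} shows that $C^{(4)}$ is at least the right side of~\eqref{eq:wide}. Supplement Section~\ref{s:lower} proves the converse and~\eqref{eq:quantile}.

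In general, the fourth stage is needed.

\begin{prop}\label{prop:stages}
For the wide-range assay with $\pi_\ell=1/d$, as $d\to\infty$,
\[
C^{(3)}\le(1/e+o(1))\log d,\qquad C^{(4)}=(1+o(1))\log d.
\]
\end{prop}

The proof is in Supplement Section~\ref{s:stages}.

\subsection*{Two Thresholds and Heavy Hitters}
Put $\rho^*=h(1/3)/\log3=0.5793\ldots$

\begin{thm}\label{thm:two}
For the two-threshold assay with a proportion $\rho$ of heavy hitters,
\[
C=\begin{cases}
\log 3,&0\le\rho\le\rho^*,\\
h(q)+1-q,&\rho^*\le\rho\le2/3,\\
1/\rho,&2/3\le\rho\le1.
\end{cases}
\]
In the middle case, $q$ is the unique solution in $[1/3,1/2]$ of $h(q)=\rho\,(h(q)+1-q)$.
\end{thm}

Both proportions studied in~\cite{nambiar}, namely $0.16$ and $1/3$, lie in the first range. There the second threshold saves $1-1/\log3\approx36.9\%$ of the tests of an \emph{optimal} binary scheme, and no scheme saves more.

The difficult case is the one with no heavy hitters. A test carries $\log3$ bits only if its three scores are equally likely, and independent senders with low loads cannot arrange this. Indeed, suppose that they emit $1$ with odds $o_i$. Then $\P(Y=1)=\P(Y=0)>0$ forces $\sum_io_i=1$, so
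\[
\P(Y=0)=\prod_i(1+o_i)^{-1}\ge1/e>1/3.
\]
Two senders who share a bit unknown to the tester can emit it together and imitate a heavy hitter. However, tests reveal shared bits, so the same tests must also replenish them. Two senders cannot do this while keeping the scores uniform: their largest total rate is $1.582\ldots$, compared with $\log3=1.5849\ldots$~\cite{willems}.

We show that three senders can. Two of them share a Bernoulli$(2/5)$ bit, and each emits it after an independent flip of probability $1/5$. The third emits an independent Bernoulli$(1/6)$ bit. The score is exactly uniform, and it leaves enough room to pass new shared bits within the pair. Supplement Section~\ref{s:three} gives the code and derives the following consequence for additive loads.

\begin{cor}\label{cor:any}
Let the loads of infected individuals be drawn independently from any distribution on a compact subinterval of $(0,\infty)$. Suppose that a test reports whether the total load is zero, positive but below $\theta$, or at least $\theta$, where $\theta$ may be chosen for each test. Then $C=\log3$. If the distribution has no atoms, one fixed $\theta$ and four stages suffice.
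\end{cor}

\subsection*{Many Thresholds and Equal Loads}
\begin{thm}\label{thm:count}
For counts saturating at $m$, as $m\to\infty$,
\[
C=\tfrac12\log m+\tfrac12\log\log m+O(1).
\]
The same formula holds for the sum capacity of the $m$-user binary adder channel with feedback.
\end{thm}

Thus only $\Theta(\sqrt{m\log m})$ of the $m+1$ scores can be used effectively. By Theorem~\ref{thm:wide}, a wide range of loads yields asymptotically twice as many bits from the same number of scores.

Without feedback, the adder channel has sum capacity $\frac12\log m+O(1)$~\cite{cw}, so feedback gains an unbounded number of bits per use. Kramer~\cite{kramer} found a gain of the same size for the Gaussian channel, using linear operations on real-valued inputs; see~\cite{sgk} for the matching converse. Our senders have only binary inputs. We assemble them into artificial heavy hitters, with loads $1,2,4,\dots$ up to order $\log m$. Each test uses these heavy hitters and also carries the information needed to assemble the next ones. The construction is in Supplement Section~\ref{s:make}, and the converse is in Supplement Section~\ref{s:lower}.

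\section*{Discussion}
At low prevalence, a wide range of loads need not be an obstacle to pooled testing. An inexpensive first stage sorts the infected individuals by load. Later pools can then mix the classes in the proportions that make the scores most informative. With well-placed thresholds, every score is used fully.

These are asymptotic results for error-free assays. They do not model loss of sensitivity through dilution, and they do not predict the saving at a particular prevalence such as $0.02$. The schemes that manufacture heavy hitters use many stages and random codes. Their purpose is to establish the limit.

Three questions remain. We have not found the additive constant in Theorem~\ref{thm:count}. Saturating counts attain the counting bound for $m\le2$ and fail to do so for large $m$, but we do not know where the change occurs. Finally, our bounds concern the expected number of tests, and we do not know whether $\log3$ is attainable in the worst case.

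\section*{Methods}
Besides the inequalities of Fano, Hoeffding and Chebyshev, we use four standard results.

\subsection*{Coding theorems}
\textbf{Multiple-access coding theorem} (Ahlswede and Liao; see~\cite[Ch.~4]{egk}). Consider a memoryless channel with finite alphabets, independent inputs $W_1,\dots,W_a$ and output $Y$. The rate vector with entries $I(W_i;Y\mid W_1,\dots,W_{i-1})$ can be approached without feedback and with vanishing average error. If $Y$ is a function of the inputs, these entries sum to $H(Y)$.

\medskip\noindent\textbf{Joint typicality}~\cite[Ch.~2--3]{egk}. Let $(G^N,Y^N)$ be i.i.d.\ from a marginal of a finite law $P_{GXY}$. Draw $\tilde X^N$ from $\prod P_{X|G}$, independently of $Y^N$ given $G^N$. Then $(G^N,\tilde X^N,Y^N)$ is jointly typical with probability at most $2^{-N(I(X;Y|G)-\eta)}$, where $\eta$ tends to $0$ with the typicality tolerance.

\subsection*{Entropy and anticoncentration}
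An integer-valued variable satisfies $H(Y)\le\frac12\log\bigl(2\pi e(\Var Y+\frac1{12})\bigr)$~\cite{ct}.

If $v$ has $s\ge1$ nonzero entries and $\xi$ is a uniform binary vector, then $\P(\xi\cdot v=0)\le\binom{s}{\lfloor s/2\rfloor}2^{-s}\le\min\{1/2,s^{-1/2}\}$. This is the Littlewood--Offord bound of Erd\H{o}s~\cite{erdos}.

\section{Supplementary Information}
\subsection{The reduction to signaling}\label{s:reduce}
We prove Lemma~\ref{lem:reduce}. Let $R=\min_\ell R_\ell/\pi_\ell$, which we may assume is positive. Lower the rates so that $R_\ell=R\pi_\ell$ for every $\ell$, and fix a small $\delta>0$. We let $n\to\infty$, then $p\to0$, and finally $\delta\to0$. Constants in $O(\delta)$ depend only on the family of senders and on $\pi$.

\paragraph{Cells.} Let $M$ be the largest power of two not exceeding $1/(p\sqrt{\log(1/p)})$. Divide the population into cells of size $M$, leaving fewer than $M$ individuals for the final stage. Testing the cells costs $o(np\log(1/p))$ tests.

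Label a cell $\ell$ if its score is that of a lone individual of class $\ell$. Since $pM\to0$, the number of cells labeled $\ell$ is $(1+o(1))\pi_\ell np$, with probability tending to one as $n\to\infty$. Given the labels, the cells are independent. Each labeled cell is \emph{pure}, meaning that it contains exactly one infected individual, with probability $1-o(1)$.

\paragraph{Runs of the code.} Put $N=\lceil\delta\log M\rceil$, and perform
\[
K=\left\lfloor\frac{(1-\delta)np\log M}{NR}\right\rfloor
\]
runs of the length-$N$ code in parallel. For sender $i$, divide the runs into consecutive groups of size $b_i=\lceil\log M/\lfloor Nr_i\rfloor\rceil$. Assign to each group a cell with the right label, never assigning a cell twice. The number of cells requested from class $\ell$ lies between $(1-O(\delta))\pi_\ell np$ and $(1-\delta)\pi_\ell np+O(1)$. Enough cells are therefore available with probability tending to one. If they are not, test everyone individually.

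A position in a cell consists of $\log M$ bits. Cut it into $b_i$ packets of $\lfloor Nr_i\rfloor$ bits, padding with zeros, and send one packet in each run of the group. Add to each packet, modulo two, an independent uniform mask known to the tester. A run whose cells are pure then has independent uniform messages, and it succeeds with probability $1-o(1)$. The decoded packets give one guess in each cell assigned to a complete group.

Each cell takes part in a bounded number of runs, and each run involves a bounded number of cells. So, with probability $1-o(1)$, all runs of a given cell have pure participants and succeed. Given the labels, these events have a dependency graph of bounded degree. By Chebyshev's inequality, there is a deterministic integer $a=O(\delta np)$ such that at most $a$ infected individuals remain unguessed, with probability tending to one as $n\to\infty$.

\paragraph{Certification.} Assign every unguessed individual to one of $2a$ pools, uniformly and independently. Do this $\lceil\log(1/p)\rceil$ times independently, and test all these pools in one stage. If at most $a$ infected individuals remain, each pool of a given healthy individual is positive with probability at most $1/2$. That individual then lies in no negative pool with probability at most $p$.

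In the final stage, test separately all guessed individuals and everyone who lies in no negative pool. The output is always correct. The exceptional events add at most $n$ tests, and so add $o(n)$ in expectation as $n\to\infty$. The expected total is at most
\[
\bigl(1/R+O(\delta)+o(1)\bigr)\,np\log(1/p).
\]
The scheme has three stages in addition to the rounds of the code. \qed

\subsection{Lower bounds on the number of tests}\label{s:lower}
By fixing its random choices, we may assume that a scheme is deterministic. Let $\mathbf Y$ be its sequence of scores, $T$ its expected number of tests, and $Tq_y$ its expected number of tests with score $y$.

For a nonempty set $S$ of classes, let $V_S$ record the identities and classes of all infected individuals whose class is \emph{outside} $S$. Given $V_S$, the other individuals are infected independently with probability
\[
p'=\frac{\pi(S)p}{1-p+\pi(S)p}\le p.
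\]
Since $\mathbf Y$ determines $D$,
\begin{equation}\label{eq:need}
H(\mathbf Y\mid V_S)\ge H(D\mid V_S)=n(1-p+\pi(S)p)\,h(p')\ge\pi(S)\,np\log(1/p).
\end{equation}
By the chain rule, the left side is the expected sum, over the tests performed, of the entropy of the next score given the history and $V_S$. Below we apply Jensen's inequality to this sum, whose weights total $T$.

\paragraph{Wide range.} Take $S=\{\ell\}$ and condition on the history and $V_S$. If the pool contains a heavier class, its score is known. Otherwise the score takes at most two values, according to whether class $\ell$ is present. In both cases its entropy is $\psi(\P(Y<\ell),\P(Y=\ell))$, with conditional probabilities. The function $\psi$ is concave, so
\[
\pi_\ell\,np\log(1/p)\le T\,\psi(q_0+\dots+q_{\ell-1},q_\ell).
\]
This proves the upper bound on $C$ in~\eqref{eq:wide}.

The $d$ numerators in~\eqref{eq:wide} sum to $H(q)$. Hence $C=\log Q$ exactly when the uniform distribution makes all $d$ ratios equal. For that distribution, the $\ell$th numerator is $((\ell+1)\log(\ell+1)-\ell\log\ell)/Q$. Summing gives~\eqref{eq:quantile} and completes the proof of Theorem~\ref{thm:wide}. \qed

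\paragraph{Two thresholds.} Taking all classes in~\eqref{eq:need} gives
\begin{equation}\label{eq:sum}
np\log(1/p)\le T\,H(q_0,q_1,q_2)\le T\,(h(q_2)+1-q_2).
\end{equation}
Given the individuals with low loads, a score is determined by whether it equals $2$. Taking $S$ to be the high class therefore gives
\begin{equation}\label{eq:heavy}
\rho\,np\log(1/p)\le T\,h(q_2).
\end{equation}
These inequalities imply $C\le\log3$ and, for $\rho>0$, $C\le1/\rho$.

The function $h(x)+1-x$ decreases on $[1/3,1]$, and $h$ increases on $[0,1/2]$. Thus $h(x)/(h(x)+1-x)$ increases from $\rho^*$ to $2/3$ on $[1/3,1/2]$, and the number $q$ in Theorem~\ref{thm:two} is well defined. Use~\eqref{eq:sum} if $q_2\ge q$ and~\eqref{eq:heavy} if $q_2\le q$. In either case $np\log(1/p)\le T(h(q)+1-q)$. This proves all the upper bounds on $C$ in Theorem~\ref{thm:two}.

\paragraph{Saturating counts.} We use dependence balance, an idea of Hekstra and Willems~\cite{hw} that is applied to many Gaussian users in~\cite{sgk}. Let $X_i$ indicate that individual $i$ is infected. These variables are independent, so
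\begin{equation}\label{eq:balance}
\sum_iI(X_i;\mathbf Y)\le I(X_1,\dots,X_n;\mathbf Y)\le T\log(m+1).
\end{equation}

Now condition on a history. Let $\gamma$ be the next pool, $Z=\sum_{i\in\gamma}X_i$ and $Y=\min(Z,m)$. The relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. With the Euclidean triangle inequality, this gives
\[
\sum_{i\in\gamma}I(X_i;Y)\ge\E\sum_{i\in\gamma}\Bigl(\sqrt{\E[X_i\mid Y]}-\sqrt{\E X_i}\Bigr)^2\ge\E\Bigl(\sqrt{\E[Z\mid Y]}-\sqrt{\E Z}\Bigr)^2.
\]
Truncating both square roots at $\sqrt m$ cannot increase their distance, and $\min(\E[Z\mid Y],m)=Y$. With $\mu=\min(\E Z,m)$, we obtain
\begin{equation}\label{eq:var}
\sum_{i\in\gamma}I(X_i;Y)\ge\E(\sqrt Y-\sqrt\mu)^2\ge\frac{\E(Y-\mu)^2}{4m}\ge\frac{\Var Y}{4m}.
\end{equation}

Sum~\eqref{eq:var} over the tests, average over histories and apply the chain rule. By~\eqref{eq:balance}, the average conditional variance of a score is at most $4m\log(m+1)$. The entropy bound in Methods and Jensen's inequality now give
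\[
np\log(1/p)\le H(\mathbf Y)\le\frac T2\log\Bigl(2\pi e\bigl(4m\log(m+1)+\tfrac1{12}\bigr)\Bigr).
\]
This is the upper bound in Theorem~\ref{thm:count}.

For the adder channel, write~\eqref{eq:balance} for the independent messages. Given the history, each input bit is a function of its sender's message, so~\eqref{eq:var} applies by data processing. The same bound on $H(\mathbf Y)$ follows, and Fano's inequality turns it into a bound on the sum rate.

\subsection{A three-sender code that meets the counting bound}\label{s:three}
\begin{lem}\label{lem:three}
For three senders with score $Y=\min(2,X_0+X_1+X_2)$, every total rate below $\log3$ is feasible.
\end{lem}

\begin{proof}
We add a third sender to the Cover--Leung construction~\cite{cl}. We use its version with one listening sender~\cite{wvm} and backward decoding~\cite{egk}.

Let $U,Z_0,Z_1,X_2$ be independent Bernoulli variables with means $2/5$, $1/5$, $1/5$, $1/6$. Set $X_0=U\oplus Z_0$ and $X_1=U\oplus Z_1$. Then $X_0+X_1$ has law $(2/5,8/25,7/25)$, so
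\[
\P(Y=0)=\tfrac25\cdot\tfrac56=\tfrac13,\qquad\P(Y=1)=\tfrac8{25}\cdot\tfrac56+\tfrac25\cdot\tfrac16=\tfrac13.
\]
Thus $H(Y)=\log3$. Direct calculation, using the symmetry between $X_0$ and $X_1$, gives
\begin{align*}
H(Y|U,X_0,X_2)=H(Y|U,X_1,X_2)&=\tfrac{139}{150}h(\tfrac15)>0.668,\\
H(Y|U,X_0,X_1)&=\tfrac{18}{25}h(\tfrac16)>0.468,\\
H(Y|U,X_0)=H(Y|U,X_1)&=\tfrac{12}{25}H(\tfrac23,\tfrac3{10},\tfrac1{30})+\tfrac3{25}h(\tfrac13)
+\tfrac2{25}H(\tfrac16,\tfrac7{10},\tfrac2{15})+\tfrac8{25}h(\tfrac16)>0.928,\\
H(Y|X_2)&=\tfrac56H(\tfrac25,\tfrac8{25},\tfrac7{25})+\tfrac16h(\tfrac25)>1.469.
\end{align*}
Choose $r_0=r_1=0.66$ and $0<r_2<\log3-1.32$. In particular, $r_2<0.265$.

Use $B$ blocks of $N$ tests. In block $b$, sender $i$ has a fresh message $w_{i,b}$ of $\lfloor Nr_i\rfloor$ bits. The exceptions are $w_{1,0}$ and $w_{1,B}$, which are fixed and public. For each block, independently generate words
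\[
u(w'),\qquad z_0(w',w_0),\qquad z_1(w',w_1),\qquad x_2(w_2),
\]
with i.i.d.\ entries distributed as $U,Z_0,Z_1,X_2$, respectively. Here $w'$ ranges over the possible previous messages of sender $1$.

In block $b$, put $w'=w_{1,b-1}$. Sender $1$ emits $u(w')\oplus z_1(w',w_{1,b})$, and sender $2$ emits $x_2(w_{2,b})$. Sender $0$ emits $u(w')\oplus z_0(w',w_{0,b})$, using its estimate of $w'$. After the block, sender $0$ looks for the unique pair $(w_1,w_2)$ whose words are jointly typical with $u(w')$, its own emitted word and the scores. This supplies its estimate for the next block.

The tester decodes in the order $b=B,\dots,1$. Knowing $w_{1,b}$, it looks for the unique triple $(w',w_0,w_2)$ whose words are jointly typical with the scores of block $b$.

It suffices to bound the errors in an ideal run where each decoder is given the correct earlier decisions. If that run has no error, the actual run agrees with it. The true words are typical with probability tending to one. For a wrong candidate, let $G$ denote the words it shares with the truth. Given $G$, its other words are independent of the scores. Since $Y$ is a function of the inputs, the candidate is typical with probability at most $2^{-N(H(Y|G)-\eta)}$. The union bound succeeds under the following conditions.
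\begin{center}
\begin{tabular}{llll}
Decoder&Wrong indices&$G$&Sufficient condition\\\hline
Sender $0$&$w_1$&$U,X_0,X_2$&$r_1<0.668$\\
Sender $0$&$w_2$&$U,X_0,X_1$&$r_2<0.468$\\
Sender $0$&$w_1,w_2$&$U,X_0$&$r_1+r_2<0.928$\\
Tester&$w_0$&$U,X_1,X_2$&$r_0<0.668$\\
Tester&$w_2$&$U,X_0,X_1$&$r_2<0.468$\\
Tester&$w_0,w_2$&$U,X_1$&$r_0+r_2<0.928$\\
Tester&$w'$, with any $w_0$&$X_2$&$r_0+r_1<1.469$\\
Tester&$w',w_2$, with any $w_0$&none&$r_0+r_1+r_2<\log3$
\end{tabular}
\end{center}
All eight conditions hold. For fixed $B$, some choice of words therefore has error probability tending to zero as $N\to\infty$. The total rate is $r_0+(1-1/B)r_1+r_2$, which can be made arbitrarily close to $\log3$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:two}]
List the low class first. By Lemma~\ref{lem:three}, the point $(\log3,0)$ lies in the closure of the feasible set.

With one low sender and one high sender, the assay agrees with the wide-range assay. Let them emit $1$ with probabilities $1/2$ and $q$. As in Theorem~\ref{thm:wide}, the point $(1-q,h(q))$ lies in the closure of the feasible set.

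Now apply Lemma~\ref{lem:reduce}. For $\rho^*\le\rho\le2/3$, use the stated value of $q$. For $2/3\le\rho<1$, use $q=1/2$, which gives $\min\{1/(2(1-\rho)),1/\rho\}=1/\rho$. For $\rho=1$, use one sender emitting its message bit by bit. For $\rho\le\rho^*$, the vector $((1-\rho)\log3,\rho\log3)$ is a convex combination of $(\log3,0)$ and $(2/3,h(1/3))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Counting gives $C\le\log3$. For the other direction, divide the loads into finitely many classes $[2^j,2^{j+1})$, omitting those of probability zero. A bounded number of tests per cell determines the class of a lone infected member. Within class $j$, the threshold $\theta=2^{j+1}$ distinguishes one infected individual from two or more. Lemma~\ref{lem:three} therefore applies to each class. Time sharing and the proof of Lemma~\ref{lem:reduce} give $C\ge\log3$.

If there are no atoms, fix $\theta$ so that a proportion $1-\rho^*$ of the loads lie below it. A test involving one sender below $\theta$ and one above it returns the wide-range score. The one-round code with rates approaching $(2/3,h(1/3))$ then gives $C^{(4)}=\log3$.
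\end{proof}

\subsection{Manufacturing heavy hitters}\label{s:make}
We prove achievability in Theorem~\ref{thm:count}. The first ingredient extends the random weighing argument of Erd\H{o}s and R\'enyi~\cite{er}. It says that $k$ tests can recover about $\frac k2\log k$ bits held in small symbols, together with $k$ larger symbols.

\begin{lem}\label{lem:weigh}
Let $k$ be sufficiently large, and let $\beta$ and $n_0$ be integers with $2\le\beta\le\log k$ and $n_0\le k\log k$. Suppose that $\mathcal S\subseteq\{0,1,2\}^{n_0}$ satisfies $\log|\mathcal S|\le k(\frac12\log k-7)$. Put $\mathcal Z=\mathcal S\times\{0,\dots,\beta-1\}^k$, and let $A$ be a uniform binary $k\times(n_0+k)$ matrix. For each $z\in\mathcal Z$,
\[
\P\bigl(Az=Az'\text{ for some }z'\in\mathcal Z\setminus\{z\}\bigr)\le2^{-k/2}.
\]
\end{lem}

\begin{proof}
Write $v=z-z'=(v',v'')$, where $v'$ consists of the first $n_0$ coordinates. Every entry of $v$ has absolute value at most $\beta$. Let $P_v$ be the probability that one row of $A$ is orthogonal to $v$. We bound $\sum_vP_v^k$ in three cases.

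\emph{Case 1: $v$ has at most $\sqrt k$ nonzero entries.} There are $2^{o(k)}$ such vectors, and $P_v\le1/2$. Their contribution is at most $2^{-k+o(k)}$.

\emph{Case 2: $v$ has more than $\sqrt k$ nonzero entries, but $v'$ has at most $k$.} There are at most $(e\log k)^k4^k(2\beta)^k$ such vectors, and $P_v\le k^{-1/4}$ by the Littlewood--Offord bound. Their contribution is at most $2^{-k}$ for large $k$.

\emph{Case 3: $v'$ has more than $k$ nonzero entries.} Write $\|x\|$ for the distance from $x$ to the nearest integer, and $|v|$ for the Euclidean norm. Fourier inversion gives
\[
P_v\le\int_{\mathbb R/\mathbb Z}\prod_i|\cos(\pi v_i\theta)|\,d\theta\le\int_{\mathbb R/\mathbb Z}\exp\Bigl(-\sum_i\|v_i\theta\|^2\Bigr)d\theta.
\]
Write $\theta=\eta$ or $\theta=\frac12+\eta$, with $|\eta|\le\frac14$. If $|\eta|\le1/(4\beta)$, then $\|v_i\theta\|\ge|v_i\eta|$ for all $i$. This part of the integral is at most $2\sqrt\pi/|v|$. Elsewhere, each nonzero entry of $v'$, being $\pm1$ or $\pm2$, satisfies $\|v_i\theta\|\ge|\eta|>1/(4\beta)$. That part is at most $\exp(-k/(16\beta^2))$. Since $|v|\le k$ for large $k$, we obtain
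\[
P_v\le\frac4{|v|}\le\frac4{\max\{\sqrt k,|v''|\}}.
\]

Group the vectors $v''$ by the least integer $j\ge0$ with $|v''|\le2^j\sqrt k$. There are at most $k$ groups. Unit cubes centered at the points of group $j$ lie in a ball of radius $(2^j+\frac12)\sqrt k$, whose volume is at most $(\sqrt{2\pi e}\,(2^j+\frac12))^k$. The group thus has at most $(7\cdot2^j)^k$ members, and each has $P_v\le8/(2^j\sqrt k)$. There are at most $|\mathcal S|$ choices of $v'$, so Case 3 contributes at most
\[
|\mathcal S|\cdot k\cdot(56/\sqrt k)^k\le k\,2^{-k}.
\]
Adding the three contributions proves the lemma.
\end{proof}

\paragraph{It suffices to produce entropy.} Suppose that at most $m$ senders hold independent finite strings $W_i$ of fair bits and follow a deterministic protocol of $L$ tests. Its score sequence $\mathbf Y$ is a function of the $W_i$. Regard one execution as one use of a memoryless channel with inputs $W_i$. By the multiple-access coding theorem, every total rate below $H(\mathbf Y)/L$ is feasible. Cycling the senders through the roles makes all their rates positive. With at most $m$ senders, saturation has no effect.

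By Lemma~\ref{lem:reduce}, both assertions of Theorem~\ref{thm:count} will follow from a protocol with
\begin{equation}\label{eq:goal}
H(\mathbf Y)/L\ge\tfrac12\log m+\tfrac12\log\log m-O(1).
\end{equation}

\paragraph{Generations.} Put $k=\lfloor m/(2\log m)\rfloor$, and let $\beta$ be the largest power of two not exceeding $(\log k)/12$. Time is divided into \emph{epochs} of $k$ \emph{frames}. In each frame, a list of symbols is made public. We first specify the symbols, and then the tests that reveal them.

A \emph{generation} contains $k$ clusters of senders of each size $1,2,4,\dots,\beta/2$. It therefore has fewer than $k\beta$ senders. Arrange each cluster as a path. One generation starts in every epoch and lasts for eight epochs, after which its senders are reused with fresh random bits.
\begin{itemize}
\item \emph{Ages $1$--$3$.} In every frame, the endpoints of each odd-numbered edge draw fresh bits, and their sum is published. When the sum is $1$, both know the left endpoint's bit, while the tester does not. This is the observation of Gaarder and Wolf~\cite{gw}. The first $k$ such bits form the \emph{key} of the edge.
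\item \emph{Ages $4$--$6$.} The even-numbered edges do the same.
\item \emph{Age $7$.} Each interior sender publishes the exclusive-or of its two keys, one bit per frame. Every member of the cluster can now compute the key of the first edge, which we call the cluster's \emph{secret}. A cluster of size one draws its own secret.
\item \emph{Age $8$.} In frame $f$, each sender holds bit $f$ of its cluster's secret. For $1\le i\le k$, add the bits held by all members of the $i$th cluster of every size. The result $u_i\in\{0,\dots,\beta-1\}$ is published. Its binary digits are the bits of these clusters' secrets.
\end{itemize}
At age $8$, a cluster of size $2^j$ acts as one individual of load $2^j$.

From the eighth epoch on, all eight ages are present. A frame then has $k$ symbols $u_i$, a fixed number $n_1\le3k\beta$ of pair sums, and at most $k\beta$ exclusive-or bits. Add filler senders, each publishing one fresh bit per frame, until the total number $n_2$ of single bits satisfies
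\begin{equation}\label{eq:fill}
k(\tfrac12\log k-8)-1<\tfrac32n_1+n_2\le k(\tfrac12\log k-8).
\end{equation}
This is possible for large $k$, because $\frac{11}2k\beta\le\frac{11}{24}k\log k$. The number of senders is at most $8k\beta+\frac12k\log k\le m$.

\paragraph{Tests.} In the first seven epochs, reveal each symbol by a test of its own. This takes at most $7km$ tests. Then run $k$ further epochs, using only $k$ tests per frame, as follows.

List the symbols of a frame as a vector $z$, with the $u_i$ last. Each coordinate is a sum of bits held by senders, and no sender contributes to two coordinates. Take $A$ as in Lemma~\ref{lem:weigh}, with $n_0=n_1+n_2$. In test $t$, a sender contributing to coordinate $j$ emits its bit if $A_{tj}=1$, and otherwise emits $0$. The scores are exactly $Az$.

Let $\mathcal S$ consist of the lists of pair sums and single bits in which at least $n_1/2-k$ pair sums equal $1$. For independent fair bits and pair sums of fair bits, each such list has probability at least $2^{-3n_1/2-k-n_2}$. By~\eqref{eq:fill}, $\log|\mathcal S|\le k(\frac12\log k-7)$. Everyone decodes $z$ as the unique element of $\mathcal Z$ that matches the scores. If there is no unique match, or if a key is too short, they continue with fixed default values.

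\paragraph{Entropy of the scores.} Consider an ideal execution, in which all symbols are revealed correctly and any short key is completed with fresh shared bits. The pair sums are independent, and each has entropy $3/2$. Given all pair sums, the keys are independent and uniform. In a cluster of size at least two, the secret and the exclusive-ors form an invertible linear function of the keys. Hence all symbols of the ideal execution are independent, the single bits are fair, and the $u_i$ are uniform. The symbols are also independent of $A$. By~\eqref{eq:fill}, the last $k^2$ frames have total entropy at least
\[
k^3(\tfrac12\log k+\log\beta-8)-k^2.
\]

The actual execution agrees with the ideal one unless one of three events occurs in the latter.
\begin{itemize}
\item An edge obtains fewer than $k$ key bits in its $3k$ frames. By Hoeffding's inequality, this has probability at most $e^{-k/6}$ per edge.
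\item A frame lies outside $\mathcal Z$. This has probability at most $e^{-2k^2/n_1}\le e^{-k/\log k}$ per frame.
\item A frame lies in $\mathcal Z$ but is not the unique match. By Lemma~\ref{lem:weigh}, this has probability at most $2^{-k/2}$ per frame.
\end{itemize}
There are polynomially many edges and frames. We may therefore fix $A$ so that the total failure probability is at most $e^{-\sqrt k}$.

Except on this failure event, the scores determine the ideal symbols. These symbols can be written with polynomially many bits, so Fano's inequality loses only $O(1)$. Since $L\le k^3+7km=k^3(1+O(\log k/k))$, for large $m$ we have
\[
H(\mathbf Y)/L\ge\tfrac12\log k+\log\beta-9.
\]
Finally, $\log k=\log m-\log\log m+O(1)$ and $\log\beta=\log\log m+O(1)$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:count}. \qed

\subsection{Three stages do not suffice}\label{s:stages}
We prove Proposition~\ref{prop:stages}. Fix $0<\delta<1$. In~\eqref{eq:wide}, take $q_0=\delta$ and $q_\ell=(1-\delta)/d$ for $\ell\ge1$. Since $\psi(a,b)\ge b\log(a/b)$, this gives $C^{(4)}\ge(1-\delta)\log(\delta d)$. Together with the counting bound, it follows that $C^{(4)}=(1+o(1))\log d$.

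Now take a deterministic three-stage scheme, with $T_j$ tests in stage $j$ and $T=\E(T_1+T_2+T_3)$. Let $\mathbf Y_1$ be the first-stage scores. Let $\mathcal U$ be the set of individuals who lie in no negative pool of the first two stages.

For a healthy $i\in\mathcal U$, give every other healthy member of $\mathcal U$ class $1$. The scores of the first two stages do not change, whether $i$ stays healthy or also receives class $1$. The third stage must distinguish these two populations, so one of its pools meets $\mathcal U$ only in $i$. Hence $|\mathcal U|\le T_3+|D|$.

Given $\mathbf Y_1$, the $T_2$ bits that say which second-stage tests are positive determine $\mathcal U$. A further $|\mathcal U|$ bits determine $D$. Thus
\[
H(D\mid\mathbf Y_1)\le T+np.
\]

Choose $\delta$ with $\delta d$ an integer, and let $S=\{1,\dots,\delta d\}$. A first-stage pool of size $w$ has its score in $S$ with probability at most
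\[
w\delta p\,(1-(1-\delta)p)^{w-1}\le\frac{\delta}{e(1-\delta)(1-p)}.
\]
If its score is outside $S$, then $V_S$ determines it. The entropy of the score given $V_S$ is therefore at most one bit plus this probability times $\log d$. By the lower bound on $H(D\mid V_S)$ in~\eqref{eq:need},
\[
\delta np\log(1/p)\le H(\mathbf Y_1\mid V_S)+H(D\mid\mathbf Y_1)\le T\left(2+\frac{\delta\log d}{e(1-\delta)(1-p)}\right)+np.
\]
Letting $p\to0$ gives $C^{(3)}\le2/\delta+(\log d)/(e(1-\delta))$. Taking $\delta\sim(\log d)^{-1/2}$ completes the proof. \qed

\end{document}
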